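# Avoiding overshoot under sub-Gaussian nulls: sharp second-order sample sizes for weak signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Robbins' power-one test has level $\alpha$ whenever the observations are conditionally centered and 1-sub-Gaussian. Against i.i.d. $\mathcal N(\delta,1)$ data with small $\delta$, overshoot makes it use about $1.17/\delta$ observations more than Wald's lower bound. Fischer and Ramdas remove overshoot by boosting, and note that their method covers the Gaussian null but not the sub-Gaussian one. We determine how much of the loss is unavoidable. As $\delta\to0$, uniformly in $\alpha\le1/2$, the smallest possible excess over Wald's bound is $(2+o(1))\log^2(1/\delta)$ for nonrandomized tests and $(4\log2-2+o(1))\log(1/\delta)$ for randomized tests. Every valid choice of boosting factors leaves an excess of order at least $1/\delta$. The optimal rates are attained by *damping*, which shrinks the bet near the threshold. Our lower bounds apply to all stopping rules and use the fact that the null allows dependence. We also find both constants for sub-$\psi$ nulls tested against exponential tilts, under a regular variation condition on the tail of the reference law. For the exponential distribution, the nonrandomized excess is asymptotic to $\frac23\log^3(1/\delta)$.

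## 1 Introduction

We start with the Gaussian case and generalize it in Section 3. Observations $X_1,X_2,\ldots$ arrive one at a time, and we test

$$
H_0:\ \mathbb E[e^{\lambda X_t}\mid X_1,\ldots,X_{t-1}]\le e^{\lambda^2/2}\ \text{ for all }\lambda\in\mathbb R,\ t\in\mathbb N
\qquad\text{vs.}\qquad H_1:\ X_t\overset{\text{i.i.d.}}{\sim}\mathcal N(\delta,1),
\tag{1}
$$

where $\delta>0$. A level-$\alpha$ test is a stopping time $\tau$, at which we reject, with $\mathbb P(\tau<\infty)\le\alpha$ under every law in $H_0$. A *randomized* test may also use a uniform variable that is independent of the data. We want to minimize the expected sample size $\mathbb E_\delta\tau$ under $H_1$.

The null contains the i.i.d. standard Gaussian law. Hence Wald's bound [20] gives, for every test, randomized or not,

$$
\mathbb E_\delta\tau\ \ge\ W:=\frac{\log(1/\alpha)}{I},
\tag{2}
$$

where $I=\delta^2/2$ is the Kullback–Leibler divergence per observation. We call $\mathbb E_\delta\tau-W$ the *excess*.

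**Robbins' test.** Let $\Lambda(x)=e^{\delta x-\delta^2/2}$. The product $\prod_{i\le t}\Lambda(X_i)$ is a supermartingale under all of $H_0$, so by Ville's inequality we may reject when it reaches $1/\alpha$ [16, 8]. This is the conservative power-one sequential probability ratio test (SPRT). Its excess equals the expected logarithmic overshoot divided by $I$. For fixed $\alpha$ and $\delta\to0$, the excess is asymptotic to $2\cdot0.583\ldots/\delta$ [17].

**The boosted test.** Fischer and Ramdas [7] truncate the process at $1/\alpha$ and multiply each factor by a boosting factor that restores its null expectation to one. This requires the null distribution. In their Remark S.2, they point out that the resulting gain for Gaussian data comes at the expense of sub-Gaussian validity. This suggests a question: *is the overshoot loss the price of sub-Gaussian validity, and if not, what is that price?*

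**Outline of the paper and our contributions.** Section 2 shows that boosting is nearly perfect for the Gaussian null but cannot improve the order $1/\delta$ for (1). Section 3 introduces two damped tests with polylogarithmic excess. Section 4 proves that they are asymptotically optimal, including the constants. Table 1 collects the Gaussian results. The proofs are in the supplementary material.

| Null | Test | Excess as $\delta\to0$ |
|---|---|---|
| i.i.d. $\mathcal N(0,1)$ | Boosted SPRT | between $0$ and $1$ |
| (1) | Robbins' test, $\alpha$ fixed | $\sim1.17/\delta$ |
| (1) | Any valid boosting of Robbins' test | at least of order $1/\delta$ |
| (1) | Best nonrandomized test | $\sim2\log^2(1/\delta)$ |
| (1) | Best randomized test | $\sim(4\log2-2)\log(1/\delta)$ |

*Table 1: Excess over Wald's bound under $\mathcal N(\delta,1)$, for $\alpha\le1/2$.*

**Comparison to existing work.** For nonparametric nulls, recent work identifies the leading term of the expected sample size and the cost of an unknown alternative [1, 13]. We study the next term for a known alternative. To our knowledge, the best previous guarantee for (1) was that of Robbins' test, and no growing lower bound on the excess was known.

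The idea that log-optimal betting should be modified near a goal goes back to Breiman [5]; see also [9]. Bets that depend on the remaining distance have been used for objectives with deadlines or time preferences [6, 18, 19]. Our randomization step is in the spirit of the randomized Ville inequality [14]. Our lower bound starts from two known principles: valid tests are dominated by supermartingales [15], and e-variables for one-sided sub-$\psi$ classes are dominated by mixtures of exponentials [11]. We prove the version of these principles that we need.

## 2 What boosting can and cannot achieve

Given predictable factors $b_t\ge1$, the boosted process and its test are

$$
M_0=1,\qquad M_t=\min\{M_{t-1}b_t\Lambda(X_t),\,1/\alpha\},\qquad \tau=\inf\{t:M_t=1/\alpha\}.
\tag{3}
$$

For the simple Gaussian null, [7] chooses $b_t$ so that $(M_t)$ is a martingale. This provides our parametric benchmark.

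**Proposition 1.** *For the i.i.d. $\mathcal N(0,1)$ null, the boosted SPRT satisfies $W\le\mathbb E_\delta\tau\le W+1$ for all $\delta>0$ and $\alpha\in(0,1)$.*

For (1), one might take the largest factor that is valid for all sub-Gaussian laws at once. However, two-point laws force $b_t=1$ until the process is very close to the threshold.

**Proposition 2.** *Suppose that, after every history, $b_t$ is such that $M_t/M_{t-1}$ in (3) has mean at most one under every centered 1-sub-Gaussian law. Then $\mathbb E_\delta\tau\ge W+c_0/\delta$ for all $\delta\le1/6$ and $\alpha\le1/2$, where $c_0>0$ is an absolute constant.*

## 3 Avoiding overshoot by damping

### 3.1 Sub-$\psi$ nulls

Let $\mathbb P_0$ be a law on $\mathbb R$ with mean zero and variance one, and suppose that $\psi(\lambda)=\log\mathbb E_0e^{\lambda X}$ is finite near zero. The alternative is i.i.d. sampling from the tilted law $\mathbb P_\delta$, whose density with respect to $\mathbb P_0$ is $\Lambda(x)=e^{\delta x-\psi(\delta)}$. Now $I=\delta\psi'(\delta)-\psi(\delta)\sim\delta^2/2$, and (2) still holds. We consider

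$$
H_0^+:\quad \mathbb E[e^{\lambda X_t}\mid X_1,\ldots,X_{t-1}]\le e^{\psi(\lambda)}\quad\text{for all }\lambda\ge0,\ t\in\mathbb N,
$$

and the smaller null $H_0^\pm$, in which the bound holds for all real $\lambda$. Problem (1) is $H_0^\pm$ with $\mathbb P_0=\mathcal N(0,1)$.

The answer depends on the upper quantiles

$$
k(u)=\inf\{r:\mathbb P_0(X>r)\le e^{-u}\}.
$$

We assume that they vary regularly: for some $\gamma>0$,

$$
k(au)/k(u)\to a^\gamma\quad\text{as }u\to\infty,\ \text{for every }a>0.
\tag{R}
$$

This covers the standardized Gaussian, gamma and Poisson laws, and excludes laws that are bounded above. Throughout, we write

$$
\ell=\log(1/\delta),\qquad K=k(\ell).
$$

### 3.2 Nonrandomized damping

For predictable *stakes* $s_t\in[0,1]$, the recursion

$$
M_0=1,\qquad M_t=M_{t-1}\exp\{s_t\delta X_t-\psi(s_t\delta)\}
\tag{4}
$$

defines a test supermartingale for $H_0^+$. Robbins' test uses $s_t=1$. We measure the distance to the threshold by $y=\delta^{-1}\log(1/(\alpha M))$. Fix $\epsilon\in(0,1/4)$ and put

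$$
\kappa(z)=(1+\epsilon)\,k\big(\log(\min\{z,1\}/\delta)\big).
$$

> **Algorithm 1 (damped test).** While $M<1/\alpha$:
> 1. Set $z=y+\delta\ell$ and $s=\min\{1,z/\kappa(z)\}$.
> 2. Take one observation and update $M$ by (4).
>
> Reject when the loop ends.

**Theorem 3.** *Assume (R). For all $\delta$ below a value depending only on $\epsilon$ and $\mathbb P_0$, and all $\alpha\in(0,1)$, Algorithm 1 has level $\alpha$ for $H_0^+$ and satisfies*

$$
\mathbb E_\delta\tau\le W+(1+C\epsilon)\frac{2\ell K^2}{1+2\gamma},
$$

*where $C$ is an absolute constant.*

The constant has the following informal explanation. A stake $s$ wastes about $(1-s)^2$ observations, while an overshoot of size $r$ on the $y$-scale wastes about $2r/\delta$. At distance $y=\delta e^u<1$, overshoot is therefore affordable only with probability about $e^{-u}$. This forces $s\lesssim y/k(u)$. With that stake, each step wastes almost a whole observation, and $u$ decreases by about $1/(2k(u)^2)$ per step on average. Moving from $u=\ell$ down to $u$ of order one thus costs about $2\int^\ell k(u)^2du\sim2\ell K^2/(1+2\gamma)$.

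### 3.3 Randomized damping

A randomized test can replace the slow final approach by a fair coin toss. Put $\bar K=(1+\epsilon)K$ and $w_*=e^{-\delta\bar K/2}$.

> **Algorithm 2 (randomized damped test).** While $M<1/\alpha$:
> 1. If $\alpha M>w_*$, stop and reject with probability $(\alpha M-w_*)/(1-w_*)$. If this does not lead to rejection, reset $M$ to $w_*/\alpha$.
> 2. Set $s=\min\{1,y/\bar K\}$, take one observation and update $M$ by (4).
>
> Reject when the loop ends.

**Theorem 4.** *Assume (R). For all $\delta$ below a value depending only on $\epsilon$ and $\mathbb P_0$, and all $\alpha\in(0,1)$, Algorithm 2 has level $\alpha$ for $H_0^+$ and satisfies*

$$
\mathbb E_\delta\tau\le W+(1+C\epsilon)(2\log2-1)K^2,
$$

*where $C$ is an absolute constant.*

## 4 Optimality among all sequential tests

Let $N_{\rm det}(\alpha)$ and $N_{\rm rand}(\alpha)$ be the infima of $\mathbb E_\delta\tau$ over nonrandomized and randomized level-$\alpha$ tests. The next proposition shows that any test is dominated by one whose conditional level is updated by a *convex* function of each observation, capped at one. An increasing convex function cannot flatten at the threshold, so some overshoot is unavoidable.

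**Proposition 5.** *Assume (R). Let the null be $H_0^+$, or $H_0^\pm$ with $\mathbb P_0$ symmetric. Let $\tau\ge1$ be a test of level $w<1$. Then there is a convex function $G\ge0$ with $\mathbb E_0G(X)=w$, nondecreasing in the case of $H_0^+$, such that*

$$
\mathbb E_\delta\tau\ \ge\ 1+\mathbb E_\delta N\big(G(X)\wedge1\big).
$$

*Here $N=N_{\rm det}$ if $\tau$ is nonrandomized and $N=N_{\rm rand}$ otherwise.*

This leads to our main result.

**Theorem 6.** *Assume (R). Let the null be $H_0^+$, or $H_0^\pm$ with $\mathbb P_0$ symmetric. As $\delta\downarrow0$, uniformly in $\alpha\in(0,1/2]$,*

$$
N_{\rm det}(\alpha)-W\sim\frac{2\ell K^2}{1+2\gamma},
\qquad
N_{\rm rand}(\alpha)-W\sim(2\log2-1)K^2 .
$$

Table 2 evaluates these expressions for three reference laws.

| $\mathbb P_0$ (centered) | $k(u)\sim$ | Nonrandomized excess | Randomized excess |
|---|---|---|---|
| Gaussian | $\sqrt{2u}$ | $2\ell^2$ | $(4\log2-2)\ell$ |
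| Poisson(1) | $u/\log u$ | $\frac23\ell^3/\log^2\ell$ | $(2\log2-1)\ell^2/\log^2\ell$ |
| Exponential(1) | $u$ | $\frac23\ell^3$ | $(2\log2-1)\ell^2$ |

*Table 2: Asymptotically optimal excess for $H_0^+$, with $\ell=\log(1/\delta)$.*

## 5 Discussion

**The role of randomization.** In fixed-sample testing, randomization mainly serves to break ties. For (1), it reduces the optimal excess by an unbounded factor, although the alternative is continuous. A nonrandomized test could try to use the fine digits of an observation as a coin, but the null is rich enough to choose those digits adversarially.

**Scope.** The damped tests are valid in particular for i.i.d. sub-Gaussian data. The lower bounds allow the null law of each observation to depend on the past, and we do not claim them for a null restricted to i.i.d. laws. The gains are of second order, and we have not determined how small $\delta$ must be for them to matter in practice. Unlike boosting, damping improves the expected sample size rather than the stopping time on every path.

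## 6 Summary

For a conditionally sub-Gaussian null and a weak Gaussian signal, almost all of the overshoot loss of Robbins' test can be recovered by lowering the stake near the threshold. The unavoidable remainder is asymptotic to $2\log^2(1/\delta)$ observations, or $(4\log2-2)\log(1/\delta)$ with randomization. For sub-$\psi$ nulls satisfying (R), the tail quantiles of the reference law determine both quantities.

# Supplementary material

Unmarked expectations and probabilities are taken under $\mathbb P_\delta$.

## S.1 Proofs for Section 2

**Proof of Proposition 1.** We use the Bakry–Émery inequality [2]: if $Q$ has density proportional to $e^{-x^2/2-U(x)}$ with $U$ convex, then

$$
\mathrm{KL}(P\|Q)\le\tfrac12\int|(\log dP/dQ)'|^2\,dP .
$$

Condition on a history with $\tau\ge t$, and let $E=M_t/M_{t-1}$, viewed as a function of $X_t$. Since $\log E$ is concave and $\mathbb E_0E=1$, the inequality applies to $dQ=E\,d\mathbb P_0$ and $P=\mathbb P_\delta$. The derivative of $\log(\Lambda/E)$ is $\delta$ on the rejection half-line and zero elsewhere. Thus, conditionally,

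$$
I-\mathbb E\log E\le I\,\mathbb P(\tau=t).
$$

Summing over $t\le n$ gives $\log(1/\alpha)\ge\mathbb E\log M_{\tau\wedge n}\ge I\sum_{t=1}^n\mathbb P(\tau>t)$. Let $n\to\infty$. The lower bound is (2). ∎

**Proof of Proposition 2.** The Kearns–Saul inequality [10, 3] states that a centered Bernoulli($p$) variable is sub-Gaussian with variance proxy $(1-2p)/(2\log\frac{1-p}{p})$.

Define $d>0$ by $d\tanh(d/2)=\delta^2/2$, so that $d\le2\delta$. Let $B$ be Bernoulli with $p=1/(1+e^d)$. Then $X=(2d/\delta)(B-p)$ is 1-sub-Gaussian, and $\Lambda(X)\in\{e^d,e^{-d}\}$ has mean one. If $\log(1/(\alpha M_{t-1}))\ge2\delta$, any $b_t>1$ gives $M_t/M_{t-1}$ a mean above one under this law. Hence $b_t=1$ in that region.

Put $Z_i=X_i-\delta/2$ and $y_t=\delta^{-1}\log(1/\alpha)-\sum_{i\le t}Z_i$, so that $y_0>4$. Let $\nu$ be the first time that $y_t<2$. No boosting occurs up to time $\nu$. Wald's identity gives $\mathbb E\nu=W-(2/\delta)\mathbb Ey_\nu$.

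The remaining test has conditional level at most $e^{-\delta y_\nu^+}$. By (2), it needs at least $(2/\delta)y_\nu^+$ further observations on average. Therefore

$$
\mathbb E\tau\ge W+(2/\delta)\,\mathbb Ey_\nu^-.
$$

By log-concavity, $\mathbb P(Z>r+2\mid Z>r)\le\mathbb P(Z>2\mid Z>0)\le1/2$ for $r\ge0$. So the walk first enters $(-\infty,4]$ within $[2,4]$ with probability at least $1/2$. Its next step then has expected negative part at least $c_0:=\mathbb E_0(X-4)^+$. Thus $\mathbb Ey_\nu^-\ge c_0/2$. ∎

## S.2 Proofs for Section 3

From now on, $\epsilon$ is fixed and $\delta$ is sufficiently small. Constants $C$ and asymptotic notation depend only on $\epsilon$ and $\mathbb P_0$. We use the following standard facts, of which the last two follow from (R) [4].

- $\mathbb P_\lambda(|X|>r)\le Ce^{-r/C}$ for $0\le\lambda\le\delta$. In particular, $k(u)=O(u)$.
- $\mathbb P_0(X>k(u))\le e^{-u}\le\mathbb P_0(X\ge k(u))$.
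- $k(u)\ge u^{\gamma/2}$ for large $u$, and $k(u')\sim k(u)$ whenever $u'\sim u\to\infty$.
- $\int_1^\ell k(u)^2du\sim\ell K^2/(1+2\gamma)$.

For a function $q\ge0$, define

$$
f_q(z)=2\int_0^\infty\min\{v,z\}\,q(v)\,dv .
$$

This is concave and nondecreasing, with $f_q(0)=0$ and $f_q''=-2q$. The remainder

$$
f_q(z)+f_q'(z)(z'-z)-f_q(z')
\tag{S.1}
$$

lies between $(z'-z)^2\inf q$ and $(z'-z)^2\sup q$, with the extrema taken between $z$ and $z'$.

We also put $q_0(r)=\min\{1,(1/r-1)_+^2\}$. This function is Lipschitz, and

$$
2\int_0^\infty rq_0(r)\,dr=2\log2-1 .
$$

**Lemma S.1.** *There is $\eta>0$ such that $\mathbb E(X-r)^+\le Ce^{-u-\eta r}$ for all large $u$ and all $r\ge(1+\epsilon)k(u)$.*

*Proof.* Choose $\theta\in(0,1/2)$ with $(1-2\theta)^{-\gamma}<1+\epsilon$. By (R), $p:=\mathbb P_0(X>r)\le e^{-u/(1-2\theta)}$ for large $u$. Also $p\le Ce^{-r/C}$. Hölder's inequality gives

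$$
\mathbb E(X-r)^+\le\mathbb E_0[|X|\Lambda;X>r]\le Cp^{1-2\theta}p^\theta\le Ce^{-u-\eta r}.\qquad∎
$$

**Lemma S.2.** *Suppose that $\int q=O(1/\delta)$, and let $V(z)=\delta z/I+f_q(z)$. There is a constant $A$ with the following property. If $s\in(0,1]$, $z\ge As$, $Z=sX-\psi(s\delta)/\delta$ and $z'=(z-Z)^+$, then*

$$
1+\mathbb EV(z')-V(z)\le(1+\epsilon)(1-s)^2+\frac{Cs}{\delta}\,\mathbb E(X-z/s)^+-(1-\epsilon)s^2\inf_{|v-z|\le As}q(v).
\tag{S.2}
$$

*Proof.* We have $\mathbb EZ\ge0$, and since $\psi''(0)=1$,

$$
1-\frac\delta I\,\mathbb EZ=\frac1I\int_{s\delta}^\delta(v-s\delta)\psi''(v)\,dv\le(1+\epsilon)(1-s)^2 .
$$

Further, $z'-z=-Z+(Z-z)^+$, $Z\le sX$ and $\delta/I\le V'\le C/\delta$. Hence $1+V'(z)\mathbb E(z'-z)$ is at most the sum of the first two terms in (S.2).

On $\{|Z|\le As\}$, the remainder (S.1) is at least $Z^2\inf_{|v-z|\le As}q(v)$, and elsewhere it is nonnegative. Finally, $|Z/s-X|\le\delta$, so $\mathbb E[Z^2;|Z|\le As]\ge(1-\epsilon)s^2$ for large enough $A$. ∎

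**Proof of Theorem 3.** The level follows from Ville's inequality. Recall that $\bar K=(1+\epsilon)K$, and take

$$
q(v)=\begin{cases}0,&v<\delta\ell/2,\\ (1+4\epsilon)\kappa(v)^2/v^2,&\delta\ell/2\le v\le2\bar K,\\ \tfrac14e^{-\eta(v-2\bar K)},&v>2\bar K.\end{cases}
$$

Since $k(u)=O(u)$, we have $\int q=O(1/\delta)$.

Before stopping, $z>\delta\ell$, so $z/s=\max\{z,\kappa(z)\}\to\infty$ uniformly. Apply Lemma S.1 with $u=\log(\min\{z,1\}/\delta)$. As $s\le\min\{z,1\}$, the middle term of (S.2) is at most $Ce^{-\eta z/s}$. There are two cases.

- If $z\le\bar K$, then $s=z/\kappa(z)$ and $As=o(z)$. Hence $s^2\inf q\ge1+4\epsilon-o(1)$. The right side of (S.2) is negative, because $(1-\epsilon)(1+4\epsilon)>1+\epsilon$.
- If $z>\bar K$, then $s=1$ and $\inf q\ge\frac14e^{-\eta(z+A-\bar K)}$. This dominates $Ce^{-\eta z}$, because $\bar K\to\infty$.

Thus $t+V(z_t^+)$, stopped at $\tau$, is a nonnegative supermartingale. It follows that

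$$
\mathbb E\tau\le V(z_0)\le W+O(\ell)+f_q(\infty).
$$

Substituting $u=\log(v/\delta)$ gives

$$
f_q(\infty)=2(1+4\epsilon)(1+\epsilon)^2\Big[\int_{\log(\ell/2)}^\ell k(u)^2du+K^2\log(2\bar K)\Big]+O(K).
$$

The bracket is asymptotic to $\ell K^2/(1+2\gamma)$, which proves the claim. ∎

**Proof of Theorem 4.** The coin toss moves $\alpha M$ to $1$ or to $w_*$ without changing its mean. Ville's inequality therefore still gives the level. Take

$$
q(v)=(1+4\epsilon)q_0(v/\bar K)+\epsilon\min\{1,e^{-\eta(v-2\bar K)}\}.
$$

Observations are taken only at distances $y\ge\bar K/2$. Use (S.2) with $z=y$. By Lemma S.1 with $u=\ell$, its middle term is at most $Ce^{-\eta\max\{y,\bar K\}}$.

If $y\le\bar K$, then $s\in[1/2,1]$ and $s^2q_0(s)=(1-s)^2$. Hence

$$
s^2\inf q\ge(1+4\epsilon)(1-s)^2+\epsilon/4-o(1),
$$

and the right side of (S.2) is negative. If $y>\bar K$, it is negative by the argument in the previous proof, with $\epsilon$ in place of $1/4$.

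It remains to treat the coin toss. As a function of $w=e^{-\delta y}$, the function $V$ has second derivative $(V''(y)+\delta V'(y))/(\delta w)^2$. For $y\le\bar K/2$, we have $V''\le-2(1+4\epsilon)$ and $\delta V'\le2+o(1)$. So $V$ is concave in $w$ on $[w_*,1]$, and the toss does not increase its expectation. Consequently,

$$
\mathbb E\tau-W\le f_q(\infty)=\big[(1+4\epsilon)(2\log2-1)+4\epsilon\big]\bar K^2+O(K).\qquad∎
$$

## S.3 Proofs for Section 4

Let $J$ be the interior of the convex hull of the support of $\mathbb P_0$. It contains zero and is unbounded above. Convex functions on $J$ are extended to a finite left endpoint by their limit.

**Lemma S.3.** *Let $g:J\to[0,1]$ be any function. Suppose that $\int g\,dP\le w$ for every finitely supported law $P$ on $J$ that is dominated by $\mathbb P_0$ in the convex order. Then there is a convex $G\ge g$ with $\mathbb E_0G=w$.*

*Proof.* For $r\in J$, let $\zeta_r(x)=(x-r)^+$ if $r\ge0$, and $\zeta_r(x)=(r-x)^+$ if $r<0$. Let $\mathcal D$ be the convex set of centered, finitely supported laws on $J$. For $P\in\mathcal D$, the function

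$$
S_P(r)=\frac{\int\zeta_r\,dP}{\mathbb E_0\zeta_r}
$$

is continuous with compact support in $J$. The law $P$ is dominated by $\mathbb P_0$ in the convex order exactly when $S_P\le1$.

Regard $S_P-1\le0$ as a constraint in the space of continuous functions on the one-point compactification of $J$. The point mass at zero has $S_P=0$, so Slater's condition holds. By the Lagrange multiplier theorem [12, Section 8.3], there is a finite measure $\pi\ge0$ with

$$
\int g\,dP-\int_JS_P\,d\pi\le w-\pi(J)\qquad\text{for all }P\in\mathcal D.
$$

Here any mass of $\pi$ at infinity has been dropped, which only increases the right side.

Put $G_0(x)=\int_J\zeta_r(x)/\mathbb E_0\zeta_r\ \pi(dr)$. This function is convex and finite on $J$, and $\mathbb E_0G_0=\pi(J)$. The last display says that the concave envelope of $g-G_0$ is at most $w-\pi(J)$ at zero. A supporting line there gives $b$ with

$$
g(x)\le G(x):=G_0(x)+w-\pi(J)+bx.\qquad∎
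$$

**Proof of Proposition 5.** Let $\tau_x$ be the test that remains after observing $X_1=x$, with $\tau_x=0$ if $\tau$ stops there. Let $g(x)$ be the supremum of its rejection probability over the null. We do not need $g$ to be measurable.

Draw $X_1$ from any finitely supported $P$ that satisfies the null's moment generating function bound. Then follow each atom $x$ by a nearly least favorable null law for $\tau_x$. The resulting law belongs to the null, so $\int g\,dP\le w$. This applies in particular to all the laws in Lemma S.3.

For $H_0^\pm$ with symmetric $\mathbb P_0$, we have $J=\mathbb R$, and the lemma provides $G$ directly.

For $H_0^+$, moving atoms to the left preserves the moment generating function bound. We may therefore apply the lemma to $g^*(x)=\sup_{x'\le x}g(x')$. Replace the resulting $G(x)$ by $\inf_{x'\ge x}G(x')$. This function is convex and nondecreasing, and it still dominates $g$, also at a finite endpoint of $J$. Add a nonnegative constant to restore $\mathbb E_0G=w$.

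In both cases, $\tau_x$ has level $G(x)\wedge1$, so $\mathbb E\tau_x\ge N(G(x)\wedge1)$. The right side is measurable in $x$ because $N$ is monotone. Integrate over $x$. ∎

To prove Theorem 6, we construct a function that lies below $N$. Put $x_*=\delta^{1-\epsilon}$ and $T=\ell^4$. Define

$$
q(v)=\begin{cases}(1-\epsilon)^3\,k(\log(v/\delta))^2\,v^{-2}\,\mathbf 1\{x_*\le v\le1\}&\text{in the nonrandomized case},\\ (1-\epsilon)\,q_0\big(v/((1-\epsilon)^2K)\big)&\text{in the randomized case}.\end{cases}
$$

Let $f=(f_q-f_q(x_*))^+$ and $F=f_q(\infty)$. Then $0\le f\le F=O(\ell^3)$, and $f$ is constant on $[K,\infty)$. For $w\in(0,1]$, set

$$
\underline V(w)=\frac{\log(1/w)}I+f\Big(\frac{1-w}\delta\Big)+w^{1/(\delta T)}-1 .
$$

**Lemma S.4.** *Let $w\in(0,1)$, let $G$ have the properties in Proposition 5, and put $w'=G(X)\wedge1$. Then $1+\mathbb E\underline V(w')\ge\underline V(w)$.*

*Proof.* Write $x=(1-w)/\delta$ and $y=\delta^{-1}\log(1/w)$, and define $x',y'$ from $w'$ in the same way. Let

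$$
c=1-\frac1I\,\mathbb E\log\frac{w'}w,\qquad \Gamma=f(x)-\mathbb Ef(x').
$$

We may assume that $c<\infty$. Put

$$
Z=y-y',\qquad D=X-\psi(\delta)/\delta-Z,\qquad \phi(r)=r-1+e^{-r}\ge0.
$$

Since $\mathbb Ee^{-\delta D}=\mathbb E_0w'/w$ and $\delta\,\mathbb ED=Ic$,

$$
Ic=\mathbb E\phi(\delta D)+\mathbb E_0(G-1)^+/w .
\tag{S.3}
$$

In particular, $c\ge0$.

*Step 1: the power term provides slack.* Let $p_0=\mathbb P_0(X\ge3)>0$, so that $\mathbb P(X\ge3)\ge p_0$. On $\{X\ge3\}$, either $D\ge1$ or $Z\ge1$. By (S.3), $\mathbb P(D\ge1)\le Ic/\phi(\delta)\le2c$. Thus $\mathbb P(Z\ge1)\ge p_0-2c$. Also $\mathbb EZ=I(1-c)/\delta\ge-\delta c$.

Using $e^{Z/T}\ge1+Z/T+\mathbf 1\{Z\ge1\}/(2T^2)$, we obtain

$$
\mathbb E(w')^{1/(\delta T)}-w^{1/(\delta T)}=e^{-y/T}\big(\mathbb Ee^{Z/T}-1\big)\ge\frac{p_0e^{-y/T}}{2T^2}-\frac c\ell .
$$

It therefore suffices to prove

$$
\Gamma\le(1-1/\ell)\,c+\frac{p_0e^{-y/T}}{2T^2}.
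\tag{S.4}
$$

This is immediate if $x\le x_*$, where $\Gamma\le0$, or if $c>T$, since $\Gamma\le F$. We exclude these cases from now on.

*Step 2: far from the threshold.* Suppose that $x>T$, so that $y>T$. Then $\Gamma\le F\,\mathbb P(x'<K)$.

If $x'<K$, then $y'\le2K\le y/4$. If in addition $X\le y/4$, then $D\le-y/2$. Since $\phi(r)\ge r^2/2$ for $r\le0$, this implies $\phi(\delta D)/I\ge T^2/8\ge2F$. By (S.3),

$$
\Gamma\le c/2+F\,\mathbb P(X>y/4)\le c/2+CFe^{-y/C}.
$$

This proves (S.4) for $x>T$.

*Step 3: near the threshold, a cheap convex bet is small.* Suppose that $x_*<x\le T$. Let $h=(G-w)/(1-w)$ and $Y=x-x'=x\,(h(X)\wedge1)$. Then $h$ is convex and $\mathbb E_0h=0$. By (S.3) and $c\le T$,

$$
\mathbb E_0(h-1)^+\le\rho:=\delta T/x\le\delta^\epsilon T .
$$

Put $R=k(\log(1/(\ell\rho)))$. Because $\log(x/\delta)\ge\epsilon\ell$, we have

$$
R\sim k(\log(x/\delta)),\qquad \ell^{\gamma/3}\le R\le C\ell,\qquad \mathbb P_0(X\ge R)\ge\ell\rho .
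$$

Jensen's inequality gives $a:=-h(0)\ge0$. If $h(R)>1+1/\ell$, convexity would give $h\ge h(R)$ on $[R,\infty)$, and hence $\mathbb E_0(h-1)^+>\rho$. So $h(R)\le1+1/\ell$. In the symmetric case the same bound holds at $-R$. In the other case, $h$ is nondecreasing.

Set $b=(1+1/\ell+a)/R$. In both cases,

$$
|(h(r)\wedge1)+a|\le b|r|\qquad\text{on the support of }\mathbb P_0.
\tag{S.5}
$$

Indeed, the upper bound follows from the chord for $0\le r\le R$, and from the cap at one for $r>R$. For $r<0$, it follows in the same way or by monotonicity. The lower bound holds because the subgradients of $h$ at zero lie in $[-b,b]$.

Since $\mathbb E_0(h\wedge1)\ge-\rho$ and $\mathbb E_0|X|\le1$, inequality (S.5) yields $a\le b+\rho$. As $\rho=o(1/R)$, it follows that $b\sim1/R$ and $a\le2b$.

Let $\sigma^2=\mathbb EY^2$ and

$$
\chi^2=\mathbb E(1-1/\Lambda)^2=e^{\psi(\delta)+\psi(-\delta)}-1\sim\delta^2 .
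$$

We have $\mathbb EY=\mathbb E[(1-1/\Lambda)Y]+\mathbb E_0Y$ and $-\rho x\le\mathbb E_0Y\le0$. By Cauchy–Schwarz,

$$
-\chi\sigma-\rho x\le\mathbb EY\le\chi\sigma .
\tag{S.6}
$$

By (S.5), $\operatorname{Var}Y\le b^2x^2\,\mathbb EX^2$. Hence $\sigma\le(1+o(1))bx+\chi\sigma+\rho x$, which gives

$$
\sigma\le(1+o(1))\,\frac{x}{k(\log(x/\delta))}.
\tag{S.7}
$$

Moreover, $|Y|\le bx(2+|X|)$ and $b\le2\ell^{-\gamma/3}$. The exponential tails of $X$ imply that

$$
\mathbb E\big[1+|Y|/x;\ |Y|>\epsilon x\big]=O(\ell^{-n})\qquad\text{for every }n.
\tag{S.8}
$$

*Step 4: comparing gain and cost.* We remain in the range $x_*<x\le T$. Let $q^*=\sup_{|v-x|\le\epsilon x}q(v)$. Since $x>x_*$, we have $\Gamma\le f_q(x)-\mathbb Ef_q(x-Y)$.

Apply (S.1) on $\{|Y|\le\epsilon x\}$ and the bound $f_q\le F$ elsewhere. Using $0\le f_q'(x)\le F/x$ and (S.6)–(S.8), we get

$$
\Gamma\le q^*\sigma^2+2\delta F+F\,\mathbb E\big[1+|Y|/x;\ |Y|>\epsilon x\big]=q^*\sigma^2+o(T^{-2}).
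$$

Here $y\le2T$, so the last term of (S.4) absorbs the error. It remains to show that

$$
q^*\sigma^2\le(1-1/\ell)\,c .
\tag{S.9}
$$

We may assume that $q^*>0$.

For $\Delta=w'/w-1=\delta Y/w\le1/w-1$, we have $\log(1+\Delta)\le\Delta-w\Delta^2/2$. By (S.6),

$$
I(1-c)\le\frac{\delta\chi\sigma}w-\frac{\delta^2\sigma^2}{2w}.
$$

Since $w\to1$, this shows that $c\ge(1-\sigma)^2-o(1)$ whenever $\sigma\le1$.

In the nonrandomized case, $q^*>0$ forces $x\le2$. Then (S.7) gives $\sigma=o(1)$ and $q^*\sigma^2\le1-\epsilon+o(1)$, while $c\ge1-o(1)$. This proves (S.9).

In the randomized case, $q^*>0$ forces $r:=x/K<1-\epsilon$. If $x\le1$, then $\sigma=o(1)$ and $q^*\le1$, so (S.9) holds. If $x>1$, then (S.7) gives $\sigma\le(1+o(1))r$, while $\sqrt{q^*}\le(1-\epsilon)/r-1$. Therefore

$$
\sqrt{q^*}\,\sigma\le1-\epsilon-r+o(1)\le1-\sigma-\epsilon+o(1).
$$

Thus $(1-\sigma)^2-q^*\sigma^2\ge\epsilon^2-o(1)$, and (S.9) follows. ∎

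**Proof of Theorem 6.** The upper bounds follow from Theorems 3 and 4, since $\epsilon$ is arbitrary and $H_0^\pm\subset H_0^+$.

For the lower bounds, let $N$ be $N_{\rm det}$ or $N_{\rm rand}$, with the corresponding $\underline V$. Note that $N(1)=\underline V(1)=0$. In the randomized case, $q\le1-\epsilon$ gives $2q/\delta^2\le1/I$. Then $\underline V$ is the maximum of two convex functions of $w$, and so is convex.

Fix $\theta\in(0,1)$ and set

$$
m=\inf_{0<w\le1}\big(N(w)-\theta\underline V(w)\big).
$$

By (2), $-F\le m\le0$.

Consider a test of level $w<1$ with finite expected sample size. Let $p=\mathbb P(\tau=0)\le w$, which is zero for nonrandomized tests. Conditionally on $\tau\ge1$, the test has level $\tilde w=(w-p)/(1-p)$, and $\tilde w>0$ by (2). Proposition 5 and Lemma S.4, applied at $\tilde w$, give

$$
\begin{aligned}
\mathbb E\tau&\ge(1-p)\big(1+\theta\,\mathbb E\underline V(w')+m\big)\\
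&\ge(1-p)\big(\theta\underline V(\tilde w)+1-\theta+m\big)\\
&\ge\theta\underline V(w)+\min\{0,\,1-\theta+m\}.
\end{aligned}
$$

When $p>0$, the last step uses convexity and $w=p+(1-p)\tilde w$. Taking infima yields $m\ge\min\{0,1-\theta+m\}$, which forces $m=0$. Letting $\theta\uparrow1$, we conclude that $N\ge\underline V$.

For $\alpha\le1/2$, we have $(1-\alpha)/\delta\ge K$. Hence

$$
N(\alpha)-W\ge f(\infty)-1=2\int_{x_*}^\infty(v-x_*)\,q(v)\,dv-1 .
$$

In the nonrandomized case, the right side equals

$$
2(1-\epsilon)^3\int_{\epsilon\ell}^\ell k(u)^2du-O(K^2)\ \sim\ (1-\epsilon)^3(1-\epsilon^{1+2\gamma})\frac{2\ell K^2}{1+2\gamma}.
$$

In the randomized case, it is asymptotic to $(1-\epsilon)^5(2\log2-1)K^2$. Neither bound depends on $\alpha$. Letting $\epsilon\downarrow0$ completes the proof. ∎
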